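# UniJK: Unanimous Jackknife for Novelty Detection with Finite-Sample Error Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife lets a novelty detector use all $m$ clean observations both for training and for calibration. Its existing false discovery rate (FDR) guarantee is asymptotic and assumes a stable learner. We replace that assumption by a check on the $m$ leave-one-out fits that the jackknife already computes. If the inliers are exchangeable, the resulting procedure has FDR at most $\alpha$ at every sample size and for every detection pipeline, including one that selects its own model. Suppose also that the fits agree on the test batch up to an inverse polylogarithmic tolerance, and that the plain jackknife at level $(1-o(1))\alpha$ makes at least polylogarithmically many discoveries. Then the procedure keeps a $1-o(1)$ fraction of them. The constants are conservative, so this power guarantee is useful only asymptotically. We also show that even identical fits cannot make the probability of an entirely false list of discoveries vanish.

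We use the following terms.

- $\mathcal D=\{X_1,\dots,X_m\}$, with $m\ge2$, is the clean set, and $\mathcal U=\{Z_1,\dots,Z_n\}$ is the test batch.
- $\mathcal O\subset\mathcal U$ is the set of outliers. We write $n_1=|\mathcal O|$, $n_0=n-n_1$ and $\pi_0=n_0/n$.
- For a decision set $\widehat{\mathcal O}\subset\mathcal U$,
$$\mathrm{FDP}=\frac{|\widehat{\mathcal O}\setminus\mathcal O|}{1\vee|\widehat{\mathcal O}|},\qquad \mathrm{TDP}=\frac{|\widehat{\mathcal O}\cap\mathcal O|}{1\vee n_1}.$$
- FDR and TDR are the expectations of FDP and TDP.
- BH is the Benjamini–Hochberg procedure, and $L=1+\log(m+n)$.

## A Introduction

Split conformal novelty detection controls the FDR for any detector, but a clean point used for training cannot be used for calibration. AutoMS [1] avoids the split by means of the jackknife. Let $S$ be the score trained on $\mathcal D$, and let $S^{[-j]}$ be the score trained without $X_j$. By the *plain jackknife* we mean BH applied to

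$$p_i=\frac{1+\#\{j:S^{[-j]}(X_j)\ge S(Z_i)\}}{m+1}.$$

Apart from the added ones and a cap on the threshold, this is AutoMS with a single detector.

The guarantee in [1] requires the fitted score to approach a fixed function at rate $o(1/n)$. A user cannot verify this, and black-box tests of stability have very limited power [2]. For prediction intervals, the jackknife+ [3] gives a guarantee from the leave-one-out fits without assuming stability. We give a counterpart for the FDR.

1. **Validity.** Our procedure, UniJK, uses $m$ leave-one-out runs and has $\mathrm{FDR}\le\alpha$ under exchangeability alone (Theorem 1). A one-class detector is trained on clean data only, and all fitting can be done before the batch arrives.
2. **Power.** Under an observable agreement condition, and above a minimum number of discoveries, UniJK keeps almost all discoveries that the plain jackknife makes at a slightly lower level (Theorem 2).
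3. **Limitation.** The theorem of [1] also bounds the FDP with high probability. That part cannot be recovered by checking the jackknife scores (Theorem 3).

The difficulty is that BH chooses its cutoff from the held-out scores. An exchangeability proof needs the cutoff to stay the same when a discovered inlier is swapped with a clean point that would also be discovered. Such a swap can change every held-out score, and the new scores are never computed. We show that agreement of the observed fits on the test batch controls these unobserved changes on average.

## B Earlier Methods

Earlier methods are of two types: (i) those that train on clean data only, and (ii) those that put test points into training.

(1) **Split methods.** Bates et al. [4] prove finite-sample FDR control with a single split. Bashari et al. [5] average e-values over several splits, but the calibration size of one split still caps each e-value.

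(2) **Jackknife methods.** AutoMS [1] assumes stability. Hennhöfer and Preisach [6] study leave-one-out detectors empirically and note that they lack a finite-sample guarantee. Jackknife+ p-values [3] can be combined with the correction for arbitrary dependence [7], at the cost of a logarithmic factor in the level.

(3) **Transductive methods.** These are of type (ii). AdaDetect [8] trains on the batch but still splits $\mathcal D$. The methods of [9–11] avoid the split by treating test points as extra training points.

Table 1: Leave-one-out methods for one one-class detector.

| Method | Training data drawn from | Fits | FDR guarantee |
|---|---|---|---|
| AutoMS [1] | $\mathcal D$ | $m+1$ | asymptotic, under stability |
| Jackknife+ with [7] | $\mathcal D$ | $m$ | finite-sample, logarithmic loss of level |
| Pooled full conformal [10, 11] | $\mathcal D\cup\mathcal U$ | $m+n$ | finite-sample |
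| Pointwise full conformal [11] | $\mathcal D$ and one test point | order $mn$ | finite-sample |
| UniJK | $\mathcal D$ | $m$ | finite-sample |

We know of no earlier finite-sample FDR procedure that uses only the clean leave-one-out fits and asymptotically loses nothing in the level when the fits agree.

Our proof borrows the array of leave-two-out fits from [3] and the per-hypothesis decomposition of the FDR used in [12]. Randomizing a threshold so that nearby inputs give the same decision is a device from replicable learning [13]. Lemma 3 uses the weights of the exponential mechanism [14], in the spirit of low-diameter decompositions [15].

## C The UniJK Procedure

A *pipeline* is any measurable map from an unordered training set and an unordered batch to a score function. Larger scores indicate outliers.

We attach independent uniform tags to all points, use the tags to break ties, and fix one independent random seed for all runs. An algorithm that depends on the order of its input becomes a pipeline by sorting on the tags.

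In run $j$, the pipeline receives the training set $\mathcal D\setminus\{X_j\}$ and the batch $\mathcal U\cup\{X_j\}$, and returns $S^{[-j]}$. Let $T_j(r)$ be the $r$ highest-scoring points of that batch. Define

$$C(r)=\#\{j:X_j\in T_j(r)\},\qquad \mathcal V(r)=\bigcap_{j=1}^m T_j(r).$$

Thus $\mathcal V(r)\subset\mathcal U$ consists of the points that every run places in its top $r$.

The procedure has a grid $\mathcal R\subset\{1,\dots,n\}$ and parameters $a,\varepsilon,\rho\in(0,1)$.

1. Draw $\xi$ uniformly from $[1-\varepsilon,1]$, independently of everything else.
2. Compute
$$\hat r=\max\Big\{r\in\mathcal R:\ \frac{n\,(1+C(r))}{(m+1)\,r}\le \xi a\Big\}.$$
3. Check that $|\mathcal V(r)|\ge(1-\rho)r$ for every $r\in\mathcal R$ with $r\ge\hat r$.
4. Output $\widehat{\mathcal O}=\mathcal V(\hat r)$ if $\hat r$ exists and the check holds. Otherwise output $\emptyset$.

For a target level $\alpha\in(0,1)$ and $0<\varepsilon\le1/10$, the *default parameters* are

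$$\mathcal R=\{\lceil(1-\varepsilon)^s n\rceil:s=0,1,\dots\},\qquad a=(1-\varepsilon)^2\alpha,\qquad \rho=\frac{a^2\varepsilon^2\min(\varepsilon,1/L)}{22L^3}.$$

This grid has at most $2+(\log n)/\varepsilon\le L/\varepsilon$ points. For each integer $x\in[1,n]$, it contains a point of $[(1-\varepsilon)x,x]$.

A pipeline may select a detector from a pool of any size, for example by running AutoMS on its own inputs. The selection must be repeated inside each run. Choosing afterwards among several UniJK outputs is not covered.

## D Theoretical Results

### D.1 Error Rate Control

**Assumption 1** (Exchangeability). The clean points and the test inliers are exchangeable conditionally on the outliers.

**Theorem 1** (FDR control). *Suppose Assumption 1 holds. For every pipeline, every choice of parameters and $n_0\ge1$,*

$$\mathrm{FDR}\le\frac{a}{1-\rho}\min\Big\{\pi_0+\frac{\eta}{\pi_0},\ \pi_0L\Big\},\qquad \eta=\frac{8e\rho|\mathcal R|L^2}{\varepsilon a^2}.\tag{1}$$

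*With the default parameters, $\mathrm{FDR}\le\alpha$ for all $m\ge2$, all $n\ge1$ and any number of outliers.*

This does not conflict with [2], because passing the check does not certify that the learner is stable.

### D.2 Power

This subsection uses the default parameters. Let $S$ be the output of the pipeline on $(\mathcal D,\mathcal U)$. Suppose its test scores are distinct, and order them as $s_1>\dots>s_n$.

We say that the fits *agree above $A$* if both of the following hold for every integer $q\in[A,n]$:

- **(A1)** At least $(1-\rho/4)q$ of the $q$ highest test points satisfy $\min_jS^{[-j]}(Z_i)\ge s_q$.
- **(A2)** For each $j$, at most $(1+\rho/4)q$ test points satisfy $S^{[-j]}(Z_i)\ge s_q$.

Neither condition involves the score that a fit gives to its own clean training points.

**Theorem 2** (Retained discoveries). *Suppose the fits agree above some $A\ge4/\rho$, and the plain jackknife at level $(1-5\varepsilon)\alpha$ makes $R\ge2A$ discoveries. Then, for every $\xi$, the output of UniJK contains at least $(1-2\varepsilon)R$ of them.*

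For fixed $\alpha$ and $\varepsilon=1/L$, the loss vanishes and $\rho$ has order $L^{-6}$. The next result gives sufficient conditions for agreement.

**Proposition 1** (Stable detectors). *Suppose the pipeline ignores the batch, the test points are independent of each other and of $\mathcal D$, and $F(t)=\sum_i\mathbb P(S(Z_i)\ge t\mid\mathcal D)$ is continuous. Let $n\to\infty$, and suppose there are sequences $\kappa>0$, $A$ and $\delta=o(\rho)$ such that:*

- *(a) $\sum_i\mathbb P\big(\max_j|S^{[-j]}(Z_i)-S(Z_i)|>\kappa\big)=o(\rho A)$;*
- *(b) with probability tending to one, $F(t-\kappa)-F(t)\le\delta\,(F(t)\vee A)$ for all $t$;*
- *(c) $\rho^2A/\log n\to\infty$.*

*Then the fits agree above $A$ with probability tending to one.*

The score need not converge to a fixed function. If $F$ has a uniformly bounded hazard rate, condition (b) only requires $\kappa=o(\rho)$.

**Proposition 2** (Clean sample size). *Suppose Assumption 1 holds, $n_1\ge1$, and*

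$$m+1\ge\frac{n}{(1-5\varepsilon)\alpha n_1}.$$

*Define $\tau$ by $\mathbb P(X_1\in T_1(n_1))=\tau n_1/n$. Let $\beta$ be the probability that $|\mathcal V(r)|<(1-\rho)r$ for some grid point $r\ge(1-\varepsilon)n_1$. Then*

$$\mathrm{TDR}\ge1-2\varepsilon-\beta-\frac{2\tau}{\varepsilon\alpha}.$$

Split conformal BH can report a set of $n_1$ points only if it has at least $n/(\alpha n_1)-1$ calibration points in addition to its training points. When $\varepsilon$, $\beta$ and $\tau/(\varepsilon\alpha)$ tend to zero, UniJK reaches full power with asymptotically the larger of these two sample sizes instead of their sum.

### D.3 Limits of the Approach

The default tolerance is very small: $\rho<10^{-10}$ when $\alpha=\varepsilon=0.1$ and $m+n=10^6$. Validity holds at every sample size, but the power results should be read asymptotically. We do not claim that this tolerance is optimal.

A simpler rule, with no constants, is useful when the fits also agree on their own training points. Put $\underline S=\min_jS^{[-j]}$ and $\overline S=\max_jS^{[-j]}$. Let $\widehat{\mathcal O}^-$ be the level-$\alpha$ conformal BH set computed from test scores $\underline S$ and clean scores $\overline S$. Let $\widehat{\mathcal O}^+$ be the set computed with the two roles reversed.

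**Proposition 3.** *Suppose Assumption 1 holds. Output $\widehat{\mathcal O}^-$ with probability $|\widehat{\mathcal O}^-|/(1\vee|\widehat{\mathcal O}^+|)$, and $\emptyset$ otherwise. Then $\mathrm{FDR}\le\pi_0\alpha$.*

This rule is of little use for a learner that memorizes its training set. For such a learner $\underline S$ is minimal on $\mathcal D$, so $\widehat{\mathcal O}^+$ is typically the whole batch. Theorems 1 and 2 have no such restriction.

Finally, control in expectation cannot be upgraded to control with probability tending to one. A related failure of training-conditional coverage appears in [16].

**Theorem 3** (No FDP concentration). *Let $q\in(0,1)$ and an integer $0\le c<m$ satisfy*

$$\lambda:=\frac{(c+1)(1-q)}{(m-c)q}<1.$$

*Consider any rule that sees only the scores given to $\mathcal D\cup\mathcal U$ by $S,S^{[-1]},\dots,S^{[-m]}$. Let $\varphi$ be its probability of making a discovery when all fits give each point $w$ the same score $y(w)+u(w)$, where, independently:*

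- *the $u(w)$ are i.i.d. uniform on $[0,1]$;*
- *the $y(Z_i)$ are i.i.d. Bernoulli$(q)$;*
- *$y=1$ on $c$ uniformly chosen clean points, and $y=0$ on the other clean points.*

*Then there are a one-class detector and an inlier distribution such that, with i.i.d. data and no outliers,*

$$\mathbb P(\mathrm{FDP}=1)\ge\varphi\lambda(1-\lambda)/e.$$

For example, let $q\to0$, $(c+1)/((m+1)q)\to\alpha/3$ and $\rho nq\to\infty$. Then $\lambda\to\alpha/3$. The plain jackknife has $\varphi\to1$, and so does UniJK by Theorem 2. For any rule with $\varphi\to1$, some detector keeps $\mathbb P(\mathrm{FDP}=1)$ bounded away from zero.

## E Proofs

### E.1 Proof of Theorem 1

We first set up notation. Fix a test inlier and call it $X_0$. Let $\mathcal X=\{X_0,\dots,X_m\}$, $\mathcal U'=\mathcal U\setminus\{X_0\}$ and $\gamma=a(m+1)/n$.

*Arrangement $k$* is the data set with clean set $\mathcal X\setminus\{X_k\}$ and batch $\mathcal U'\cup\{X_k\}$. Arrangement $0$ is the observed one. All arrangements use the same $\xi$.

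For $j\ne k$, run the pipeline with training set $\mathcal X\setminus\{X_k,X_j\}$ and batch $\mathcal U'\cup\{X_k,X_j\}$. Let $T_{kj}(r)=T_{jk}(r)$ be the top $r$ points of that batch. Let $\mathrm{rk}_{kj}$ be the rank of $X_k$ in it, and put $\mathrm{rk}_k=\max_{j\ne k}\mathrm{rk}_{kj}$.

In arrangement $k$, the procedure computes

$$C_k(r)=\sum_{j\ne k}\mathbb I\{X_j\in T_{kj}(r)\},\qquad \mathcal V_k(r)=\bigcap_{j\ne k}T_{kj}(r),$$

and takes $\hat r_k$ to be the largest grid point with $1+C_k(r)\le\xi\gamma r$.

Call $k$ *$r$-good* if $X_k\in\mathcal V_k(r)$ and $|\mathcal V_k(r)|\ge(1-\rho)r$. Let $E_k$ be the event that arrangement $k$ reports $X_k$. On $E_k$ we have $\hat r_k\ge\mathrm{rk}_k$. Since $\mathcal V_k(r)$ increases with $r$, the index $k$ is then $r$-good at every grid point $r\ge\hat r_k$.

**Step 1: reduction.** Put $Y=\sum_{k=0}^m\mathbb I(E_k)/\hat r_k$, where a term is zero off $E_k$. A nonempty output has at least $(1-\rho)\hat r$ points. By exchangeability,

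$$\mathbb E\frac{\mathbb I\{X_0\in\widehat{\mathcal O}\}}{1\vee|\widehat{\mathcal O}|}\le\frac{\mathbb EY}{(1-\rho)(m+1)}.\tag{2}$$

By Lemma 1, the $h$-th smallest $\hat r_k$ among the indices for which $E_k$ holds is at least $h/\gamma$. Hence

$$Y\le\gamma\sum_{h=1}^{m+1}\frac1h\le\gamma L.\tag{3}$$

**Step 2: a common cutoff.** Take the variables $G_k(r)$ from Lemma 2. For each grid point $r$, choose an $r$-good index $l$ that minimizes $G_l(r)$, and set $C^*(r)=C_l(r)$. If no index is $r$-good, set $C^*(r)=\infty$. These choices do not depend on $\xi$. By Lemma 2(i),

$$|C_k(r)-C^*(r)|\le2G_k(r)\quad\text{for every $r$-good }k.\tag{4}$$

Let $r^*$ be the largest grid point with $1+C^*(r)\le\xi\gamma r$, or zero if there is none. By Lemma 1, the terms of $Y$ with $\hat r_k=r^*$ sum to at most $\gamma$.

**Step 3: the remaining terms.** Suppose $E_k$ holds and $\hat r_k\ne r^*$. Then at some grid point $r\ge\hat r_k$, exactly one of $1+C_k(r)$ and $1+C^*(r)$ is at most $\xi\gamma r$. The index $k$ is $r$-good at that point.

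The variable $\xi\gamma r$ is uniform on an interval of length $\varepsilon\gamma r$. So for fixed data and an $r$-good $k$, (4) bounds the probability of this disagreement by $2G_k(r)/(\varepsilon\gamma r)$. Using $\hat r_k\ge\mathrm{rk}_k$ and Lemma 2(ii),

$$\begin{aligned}\mathbb EY&\le\gamma+\sum_{k=0}^m\sum_{r\in\mathcal R}\frac{2}{\varepsilon\gamma r}\,\mathbb E\frac{G_k(r)}{\mathrm{rk}_k}\\&\le\gamma+\frac{8e\rho|\mathcal R|L^2\,m(m+1)}{\varepsilon\gamma n_0^2}\le\gamma\Big(1+\frac\eta{\pi_0^2}\Big).\end{aligned}\tag{5}$$

Substituting (3) and (5) into (2), and summing over the $n_0$ test inliers, proves (1).

**Step 4: the default parameters.** Since $8e<22$ and $|\mathcal R|\le L/\varepsilon$, we have $\eta\le\min(\varepsilon,1/L)$. Also $\rho\le\varepsilon$.

If $\pi_0\ge\eta$, then $\pi_0+\eta/\pi_0\le1+\eta$. If $\pi_0<\eta$, then $\pi_0L\le1$. In both cases,

$$\mathrm{FDR}\le\frac{a(1+\varepsilon)}{1-\varepsilon}\le\alpha.$$

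If $n_0=0$, the FDR is zero. $\square$

### E.2 Lemmas

**Lemma 1** (Counting). *For every $r$, at most $\gamma r$ indices $k$ satisfy both $E_k$ and $\hat r_k\le r$.*

*Proof.* Among these indices, choose $l$ with the largest $\hat r_l$. Every other such index $k$ has $X_k\in T_{kl}(\hat r_k)\subset T_{kl}(\hat r_l)$, so it is counted in $C_l(\hat r_l)$. The number of indices is therefore at most $1+C_l(\hat r_l)\le\gamma\hat r_l\le\gamma r$. $\square$

The next lemma is the main step. It bounds the discrepancy between two arrangements by a sum of two terms, each belonging to one arrangement. We therefore never have to condition on the rare event that two given points are both discovered.

**Lemma 2** (Consistency of the counts). *Under Assumption 1, there are nonnegative variables $G_k(r)$, not depending on $\xi$, such that:*

*(i) $|C_k(r)-C_l(r)|\le G_k(r)+G_l(r)$ whenever $k$ and $l$ are $r$-good;*

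*(ii) $\mathbb E[G_k(r)/\mathrm{rk}_k]\le4e\rho\,r\,mL^2/n_0^2$.*

*Proof.* Fix $r$. For each $j$, put $W_j=\mathcal U'\cup\{X_j\}$ and consider the $m$ sets

$$B_k^j=T_{kj}(r)\setminus\{X_k\}\subset W_j,\qquad k\ne j.$$

Apply Lemma 3 to this family with $d=4\rho r$, and call the resulting functions $g_k^j$. Define

$$G_k(r)=\sum_{j\ne k}g_k^j(X_j).$$

(i) Let $k\ne l$ be $r$-good. Both $X_k$ and $X_l$ lie in $T_{kl}(r)$, so their terms cancel:

$$C_k(r)-C_l(r)=\sum_{j\notin\{k,l\}}\big(\mathbb I\{X_j\in B_k^j\}-\mathbb I\{X_j\in B_l^j\}\big).\tag{6}$$

The sets $\mathcal V_k(r)\setminus\{X_k\}$ and $\mathcal V_l(r)\setminus\{X_l\}$ each have at least $(1-\rho)r-1$ points. Both lie in $T_{kl}(r)\setminus\{X_k,X_l\}$, which has $r-2$ points. They therefore share at least $(1-2\rho)r$ points.

For $j\notin\{k,l\}$, these shared points belong to both $B_k^j$ and $B_l^j$, and each of these sets has size $r-1$. Thus $|B_k^j\triangle B_l^j|\le4\rho r$. By Lemma 3(ii), the $j$-th term of (6) has absolute value at most $g_k^j(X_j)+g_l^j(X_j)$. Summing over $j$ gives (i).

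(ii) The function $g_k^j$ and the rank $\mathrm{rk}_{kj}$ are determined by $(X_h)_{h\ne j}$ and the *unordered* set $W_j$. This holds because $g_k^j$ was built from all $m$ sets, whether or not their indices are good.

Swapping $X_j$ with any other of the $n_0$ inliers in $W_j$ preserves the joint law and leaves $g_k^j$ and $\mathrm{rk}_{kj}$ unchanged. Averaging over these inliers and applying Lemma 3(i),

$$\mathbb E\frac{g_k^j(X_j)}{\mathrm{rk}_{kj}}\le\frac1{n_0}\,\mathbb E\frac{\sum_{w\in W_j}g_k^j(w)}{\mathrm{rk}_{kj}}\le\frac{4e\rho rL}{n_0}\,\mathbb E\frac1{\mathrm{rk}_{kj}}.$$

The batch $W_j\cup\{X_k\}$ contains $n_0+1$ exchangeable inliers with distinct ranks. Hence

$$\mathbb E\frac1{\mathrm{rk}_{kj}}\le\frac1{n_0+1}\sum_{h=1}^{n_0+1}\frac1h\le\frac L{n_0}.$$

Now use $\mathrm{rk}_k\ge\mathrm{rk}_{kj}$ and sum over the $m$ values of $j$. $\square$

**Lemma 3** (Pointwise bounds for nearby sets). *Let $B_1,\dots,B_m$ be subsets of a finite set $W$, and let $d>0$. Define*

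$$\omega_{kh}=e^{-|B_k\triangle B_h|/d},\qquad \Lambda_k=\sum_h\omega_{kh},\qquad g_k(w)=e\sum_h\frac{\omega_{kh}}{\Lambda_k}\,\mathbb I\{w\in B_k\triangle B_h\}.$$

*Then:*

*(i) $\sum_{w\in W}g_k(w)\le e\,d\log m$;*

*(ii) if $|B_k\triangle B_l|\le d$, then $\mathbb I\{w\in B_k\triangle B_l\}\le g_k(w)+g_l(w)$ for every $w$.*

*Proof.* (i) Put $p_h=\omega_{kh}/\Lambda_k$. Since $\Lambda_k\ge\omega_{kk}=1$, we have $|B_k\triangle B_h|\le d\log(1/p_h)$. Therefore

$$\sum_wg_k(w)\le e\,d\sum_hp_h\log(1/p_h)\le e\,d\log m.$$

(ii) Assume without loss of generality that $\Lambda_l\le\Lambda_k$. The triangle inequality gives $\omega_{lh}/\Lambda_l\ge e^{-1}\omega_{kh}/\Lambda_k$.

If $w\in B_k\triangle B_l$, then for every $h$ the point $w$ lies in $B_k\triangle B_h$ or in $B_l\triangle B_h$. So each $h$ contributes at least $\omega_{kh}/\Lambda_k$ to $g_k(w)+g_l(w)$. These lower bounds sum to one. $\square$

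### E.3 Proofs of the Remaining Results

**Proof of Theorem 2.** The plain jackknife reports the $R$ highest test points. Let $x=\lceil(1-\rho/4)R\rceil$, and choose a grid point $r_0\in[(1-\varepsilon)x,x]$. Then $r_0\ge1.7A$.

For a grid point $r\ge r_0$, put $q=\lfloor(r-1)/(1+\rho/4)\rfloor$. Then $q\ge(1-\rho/4)r-2\ge A$. By (A2), each run has at most $r$ batch points, including the held-out point, with score at least $s_q$. All of them lie in its top $r$.

By (A1), the number of the $q$ highest test points that lie in $\mathcal V(r)$ is therefore at least

$$(1-\rho/4)q\ge(1-\rho/2)r-2\ge(1-\rho)r.\tag{7}$$

So the check holds at every grid point $r\ge r_0$.

By (A1) with $q=R$, every run has at least $x\ge r_0$ test scores that are at least $s_R$. Thus $X_j\in T_j(r_0)$ implies $S^{[-j]}(X_j)\ge s_R$. The BH inequality now gives

$$\frac{n(1+C(r_0))}{m+1}\le(1-5\varepsilon)\alpha R\le(1-\varepsilon)^5\alpha R\le(1-\varepsilon)\,a\,r_0.$$

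Hence $\hat r\ge r_0$, and the output contains $\mathcal V(r_0)$. At $r=r_0$ we have $q\le R$. By (7), the output contains at least $(1-\rho)r_0\ge(1-2\varepsilon)R$ of the plain jackknife's discoveries. $\square$

**Proof of Proposition 1.** The test scores are almost surely distinct. Let $N(t)=\#\{i:S(Z_i)\ge t\}$.

Given $\mathcal D$, apply Bernstein's inequality at $n+1$ thresholds, possibly infinite, where $F$ takes the values $0,\dots,n$. Then interpolate by monotonicity. With probability tending to one, uniformly in $t$,

$$|N(t)-F(t)|=O\big(\sqrt{(\log n)/A}\big)\,(F(t)\vee A)=o(\rho)\,(F(t)\vee A).$$

Since $N(s_q)=q$, this and (b) give $N(s_q\pm\kappa)=(1+o(\rho))q$, uniformly in $q\ge A$.

Let $b$ be the number of test points whose score moves by more than $\kappa$ in some run. By (a) and Markov's inequality, $b=o_{\mathbb P}(\rho A)$. The count in (A1) is at least $N(s_q+\kappa)-b$, and each count in (A2) is at most $N(s_q-\kappa)+b$. Both conditions follow. $\square$

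**Proof of Proposition 2.** Choose a grid point $r_0\in[(1-\varepsilon)n_1,n_1]$. Put $t=\alpha(m+1)n_1/n$, so that $(1-5\varepsilon)t\ge1$.

Since $\mathbb EC(n_1)=m\tau n_1/n$, Markov's inequality gives $C(n_1)\le\varepsilon t$ except with probability at most $\tau/(\varepsilon\alpha)$. On that event,

$$1+C(r_0)\le(1-4\varepsilon)t\le(1-\varepsilon)^4t\le\xi a(m+1)r_0/n,$$

so $\hat r\ge r_0$. Outside a further event of probability $\beta$, the output contains $\mathcal V(r_0)$, and this set has at least $(1-2\varepsilon)n_1$ points.

The inliers of $\mathcal V(r_0)$ lie in $T_1(n_1)$. By exchangeability, their expected number is at most $n_0\tau n_1/n\le\tau n_1$. Hence $\mathrm{TDR}\ge1-2\varepsilon-\beta-\tau/(\varepsilon\alpha)-\tau$, which implies the claim. $\square$

**Proof of Proposition 3.** Use the arrangements of Section E.1, and let $S_{kj}=S_{jk}$ be the score of the run that omits $X_k$ and $X_j$. Define

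$$S^\circ=\max_k\min_{j\ne k}S_{kj}.$$

This function is symmetric in $\mathcal X$. Taking $k=0$ shows that $S^\circ\ge\underline S$. For $k\ne0$ we have $\min_jS_{kj}\le S_{k0}\le\overline S$, so $S^\circ\le\overline S$.

Let $\widehat{\mathcal O}^\circ_k$ be the conformal BH set in arrangement $k$ when every point is scored by $S^\circ$. Monotonicity of BH gives $\widehat{\mathcal O}^-\subset\widehat{\mathcal O}_0^\circ\subset\widehat{\mathcal O}^+$. So $X_0$ contributes at most $\mathbb E[\mathbb I\{X_0\in\widehat{\mathcal O}_0^\circ\}/(1\vee|\widehat{\mathcal O}_0^\circ|)]$ to the FDR.

At a threshold $t\le S^\circ(X_k)$, the BH ratio in arrangement $k$ equals

$$\frac{n\,\#\{w\in\mathcal X:S^\circ(w)\ge t\}}{(m+1)\big(1+\#\{w\in\mathcal U':S^\circ(w)\ge t\}\big)},$$

which does not depend on $k$. All arrangements with $X_k\in\widehat{\mathcal O}_k^\circ$ therefore have the same threshold and the same number $R^\circ$ of discoveries. There are at most $\alpha(m+1)R^\circ/n$ such arrangements.

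By exchangeability, the contribution of $X_0$ is at most $\alpha/n$. Summing over the test inliers finishes the proof. $\square$

**Proof of Theorem 3.** Let $p_s=\mathbb P(\mathrm{Bin}(m,q)=s)$, $P=\sum_{s\le c+1}p_s$ and $M=\lfloor1/P\rfloor$. The ratio $p_{s-1}/p_s$ increases in $s$ and equals $\lambda$ at $s=c+1$. Therefore

$$P\le\frac{p_{c+1}}{1-\lambda}=\frac{p_c}{\lambda(1-\lambda)}.$$

Let an inlier be a vector $(u,y_1,\dots,y_M)$ with independent coordinates, where $u$ is uniform on $[0,1]$ and each $y_h$ is Bernoulli$(q)$. The detector finds the first $h$ for which the training sum of $y_h$ is at most $c$, taking $h=1$ if there is none. It returns the score $y_h+u$.

Let $E$ be the event that one of the binary coordinates has sum exactly $c$ over $\mathcal D$ and all the others have sum at least $c+2$. On $E$, the full fit and every leave-one-out fit select that coordinate. Given $E$, the scores have exactly the law described in the theorem.

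The function $x\mapsto Mx(1-x)^{M-1}$ increases on $[0,1/M]$, and $1/(M+1)<P\le1/M$. Hence

$$\mathbb P(E)=\frac{p_c}{P}\,MP(1-P)^{M-1}\ge\lambda(1-\lambda)\Big(\frac M{M+1}\Big)^M\ge\frac{\lambda(1-\lambda)}e.$$

Given $E$, the rule makes a discovery with probability $\varphi$, and every discovery is false. $\square$
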